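# A Sharp Trade-off between Training and Test Error for Random Hypothesis Subspace Sampling with Bootstrapped Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Hypothesis Subspace Sampling (RHSS) draws $k$ hypotheses and combines them by least squares on $n$ training instances. Its tree version draws each hypothesis by interpolating a bootstrap sample. We prove a lower bound for every sampler of this kind. Suppose labels and hypotheses are bounded, labels are noisy, the bootstrap size is proportional to $n$, and $k\le c_0n$ for a small constant $c_0$. Then any combination with vanishing training error is asymptotically no better than predicting zero. For $k\to\infty$ with $k=o(n)$ and atomless inputs, we determine the best test error of RHSS over all such samplers, at every training error up to the smallest one compatible with consistency. For any fixed $\eta>0$, we also construct distributions on which the uniform average of totally randomized trees is consistent, while RHSS on the same trees converges to the zero function for $n^{\eta}\le k\le n^{1-\eta}$. A main tool is a smallest singular value bound for tall matrices whose independent columns are only assumed to be bounded and to satisfy a small-ball condition.

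## 1. Introduction

Randomized learners save time by drawing most of a model at random and fitting only a few coefficients. Cao & Lan (2022) turn this principle into a general procedure, RHSS, which samples $k$ hypotheses and solves a least squares problem in their span. Their analysis has two parts. The first bounds the training error by a quantity that decreases with $k$, and the second adds a Rademacher term to bound the test error. They ask how the guarantee can be brought closer to those of model-specific methods.

A natural response is to prove a better training error bound. One of their three applications calls for caution, however. In RHSS-Tree, each hypothesis is a fully grown tree that reproduces the labels of a bootstrap sample, and the same labels are then used to fit the weights. It has long been known that such reuse can overfit (Breiman, 1996). We are not aware of a result that says how much test error a given training error must cost.

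The main contribution of this paper is to determine that cost. Let $\mu^2$ be the second moment of the regression function, $\sigma^2$ the noise variance, and $q$ the limiting fraction of instances left out of a bootstrap sample. Let $t$ be the training error of RHSS divided by that of the zero function. For bounded labels, every bounded interpolating base learner, and $k=o(n)$, we show that

$$
\text{excess test error}\ \ge\ \Big(\mu-\frac{\mu^2+\sigma^2}{q\sigma}\sqrt{t(1-t)}\Big)_+^2-o_P(1). \tag{1}
$$

For atomless inputs and $k\to\infty$, equality is attained at every $t$ from $0$ up to the first zero of the curve. At $t=0$ the bound is $\mu^2$, the excess error of predicting zero. This last conclusion extends to $k\le c_0n$ and to every rule for choosing the weights. So for these samplers, a guarantee of vanishing training error is also a guarantee of failure on test data.

We then show that trees do fail. With fully grown trees whose splits ignore the labels, RHSS cannot learn a nonzero constant under independent bounded noise. This holds for every atomless input distribution in fixed dimension, when $k\to\infty$ and $k=o(n/\log n)$. On a family of binary inputs, RHSS-Tree reaches the endpoint $t=0$ of (1). With 1% label noise in that example, the uniform average of the trees has limiting test error about $0.04$, a single tree at most about $0.08$, and RHSS at least $1$.

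Section 2 compares these results with earlier work, and Section 3 fixes the setting. Section 4 proves the lower bound and its sharpness. Section 5 treats trees, and Section 6 concludes. Supporting lemmas are proved in the appendices.

## 2. Related Work

### 2.1. Trade-offs between Training and Test Error

The closest lower bound is due to Ghosh & Belkin (2022). Take $k$ features chosen independently of the sample, a full-rank feature matrix, and conditional noise variance at least $\sigma^2$. They show that any algorithm with training error at most $\tau\sigma^2$, where $\tau<1$, has expected excess error at least $\sigma^2(n/k)(1-\sqrt\tau)^2$.

That result does not cover features fitted to the labels. With such features, $k=o(n)$ hypotheses can fit almost all of the noise. The trade-off (1) accordingly has a different form: it involves the signal strength, and its leading term does not involve $k$.

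### 2.2. Stacking and Weighted Forests

Breiman (1996) recommends cross-validation and constraints when fitting ensemble weights. Chen, Klusowski & Tan (2023) and Chen, Yu & Zhang (2023) prove guarantees for penalized in-sample criteria. Inconsistency of uniformly weighted forests is studied by Tang et al. (2018) and in arXiv:2612.06569. Averages of per-tree fits are compared with joint refits in arXiv:2612.48316.

Our lower bound concerns all bounded interpolating base learners. In our main example the uniformly weighted forest is consistent, so the failure is caused by the fitted weights alone.

### 2.3. Training Error of Bagged Interpolators

For uniform averages of subsampled linear interpolators, a rescaled training error estimates the test error in proportional asymptotics (Du, Patil & Kuchibhotla, 2023; Wu & Sun, 2023). Validating a pair of hypotheses on their common out-of-bag instances appears in Masegosa et al. (2020) and Du, Patil, Roeder & Kuchibhotla (2023). That random masking induces a quadratic penalty is familiar from dropout (Wager et al., 2013). Lemmas 4.1 and 4.2 rest on these ideas.

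For uniform weights, a smaller training error indicates a better model. We show that unconstrained weights can reverse this relation.

### 2.4. Smallest Singular Values

Koltchinskii & Mendelson (2013) use a small-ball condition for tall matrices with independent rows. Our matrices have independent columns and dependent rows. Results for independent columns include the isotropic sub-Gaussian case, a heavy-tailed isotropic case with a logarithmic loss (both in Vershynin, 2010), and the isotropic log-concave case (Fernandez et al., 2025).

An arbitrary learner supplies none of these properties. We decompose the law of each column into sub-Gaussian pieces, following the idea of repeatedly removing concentrated components in Austin (2018). We then use the decoupling argument in Vershynin (2010).

## 3. RHSS with Bootstrapped Interpolators

Let $S=(z_1,\dots,z_n)$ consist of i.i.d. copies of $z=(x,y)$. For functions of $z$, write

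$$
\langle g,g'\rangle=\mathbb E_z\, g(z)g'(z),\qquad \langle g,g'\rangle_n=\frac1n\sum_{j=1}^n g(z_j)g'(z_j),
$$

with norms $\|\cdot\|$ and $\|\cdot\|_n$. The test and training errors are $er(f)=\|f-y\|^2$ and $er_n(f)=\|f-y\|_n^2$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm. Put

$$
m(x)=\mathbb E[y\mid x],\quad \xi=y-m,\quad \mu=\|m\|,\quad \sigma=\|\xi\|,\quad Y^2=\mu^2+\sigma^2.
$$

Then $er(f)=\sigma^2+\|f-m\|^2$ and $er(0)=Y^2$.

> **Framework 1.** RHSS with a bootstrapped base learner
>
> **Input:** sample $S$, base learner, bootstrap ratio $\theta>0$, integer $k\ge1$.
>
> 1. Independently for $i=1,\dots,k$, draw $\lceil\theta n\rceil$ indices uniformly with replacement. The set $B_i$ of drawn indices is the $i$th *bag*.
> 2. Run the base learner on the drawn instances, with an independent random seed, to obtain $h_i$.
> 3. Minimize $er_n(f_\alpha)$ over $\alpha\in\mathbb R^k$, where $f_\alpha=\sum_i\alpha_ih_i$.
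>
> **Output:** a minimizer $f$.

RHSS-Tree is the case of randomized trees, and Cao & Lan use $\theta=0.8$. Their kernel and network samplers do not use the labels and are outside our scope. We write $q=e^{-\theta}$, $p=1-q$, and $\bar f=\frac1k\sum_ih_i$.

**Assumption 3.1.** Labels and hypotheses take values in $[-1,1]$, and $\mu,\sigma>0$. Almost surely, $h_i(x_j)=y_j$ for every $j\in B_i$.

This assumption is in force throughout. The base learner is otherwise an arbitrary measurable rule, and it may know the data distribution. Unless stated otherwise, $c,C>0$ depend only on $\theta,\mu,\sigma$ and may change between lines. Limits are taken as $n\to\infty$ with these three numbers fixed. The learner and the distribution may otherwise vary with $n$.

## 4. Theoretical Analysis

We first relate the training residual to a population quantity. We then derive the lower bound, show that it is attained, and discuss its consequences.

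### 4.1. Preliminaries

Let $e_i=h_i-y$. This function vanishes on the instances in $B_i$, and the remaining instances are independent of it. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *Fix a function $\varphi$ with $|\varphi|\le1$, and let $i\ne l$. Each of the differences*

$$
\langle e_i,\varphi\rangle_n-q\langle e_i,\varphi\rangle,\qquad \|e_i\|_n^2-q\|e_i\|^2,\qquad \langle e_i,e_l\rangle_n-q^2\langle e_i,e_l\rangle
$$

*exceeds $u>0$ in absolute value with probability at most $Ce^{-cnu^2}$.*

For a weight vector $\alpha$, put $s=\sum_i\alpha_i$. The residual is $f_\alpha-y=(s-1)y+\sum_i\alpha_ie_i$. Lemma 4.1 suggests comparing it with

$$
R_\alpha=(s-1)y+q\sum_i\alpha_ie_i=qf_\alpha-(1-ps)y. \tag{2}
$$

**Lemma 4.2.** *For any $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\alpha$ satisfies*

$$
\Big|er_n(f_\alpha)-\|R_\alpha\|^2-pq\sum_i\alpha_i^2\,er(h_i)\Big|\le C(1+|\alpha|_1)^2\sqrt{\frac{\log(2k/\delta)}n}.
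$$

The least squares weights are unconstrained, so we must also control their size. We use the following result on random matrices, proved in Appendix B.

**Lemma 4.3.** *For $\rho,\kappa\in(0,1]$ there are $c,C>0$, depending only on $\rho,\kappa$, with the following property. Let $k\le cn$, and let $X_1,\dots,X_k$ be independent random vectors in $\mathbb R^n$ such that*

$$
|X_i|\le\sqrt n,\qquad \sup_{w\in\mathbb R^n}\Pr\{|X_i-w|\le\rho\sqrt n\}\le e^{-\kappa n}.
$$

*For any fixed $w_0\in\mathbb R^n$, with probability at least $1-Ce^{-cn}$,*

$$
\Big|\sum_i\alpha_iX_i-w_0\Big|\ge\frac\rho2\sqrt n\,|\alpha|\qquad\text{for all }\alpha\in\mathbb R^k.
$$

The randomness of the bags supplies the small-ball condition, whatever the learner does. This gives the next lemma, proved in Appendix C.

**Lemma 4.4.** *There is $c_0=c_0(\theta,\sigma)>0$ such that the following hold for $k\le c_0n$.*

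*(i) With probability at least $1-Ce^{-cn}$, every $\alpha$ satisfies $|\alpha|^2\le C\,er_n(f_\alpha)$.*

*(ii) Fix $\varphi$ with $|\varphi|\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta-Ce^{-cn}$, every $\alpha$ satisfies*

$$
\big|\langle f_\alpha-y,\varphi\rangle_n-\langle R_\alpha,\varphi\rangle\big|\le C\varepsilon(f_\alpha),\qquad \varepsilon(g):=\sqrt{\frac{(1+k\,er_n(g))\log(2/\delta)}n}.
$$

Combining Lemma 4.2 with part (i) alone would give an error of order $k\sqrt{\log(2k)/n}$. Part (ii) remains useful for $k$ of order $n$, and it is all that the lower bound needs.

### 4.2. The Lower Bound and Its Sharpness

Define

$$
\Phi(t)=\frac{Y^2}{q\sigma}\sqrt{t(1-t)},\qquad t\in[0,1].
$$

**Theorem 4.5.** *Suppose Assumption 3.1 holds, $k\le c_0n$ and $\delta\in(0,1)$. With probability at least $1-\delta-Ce^{-cn}$, both of the following hold.*

*(a) Every $\alpha\in\mathbb R^k$ satisfies*

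$$
er(f_\alpha)-\sigma^2\ge\Big(\mu-\frac{Y}{q\sigma}\sqrt{er_n(f_\alpha)}-C\varepsilon(f_\alpha)\Big)_+^2.
$$

*(b) Let $f$ be the output of Framework 1 and $t=er_n(f)/er_n(0)$, with $0/0=0$. Then*

$$
\frac{|\langle f,m\rangle|}\mu\le\Phi(t)+C\varepsilon(f),\qquad er(f)-\sigma^2\ge\big(\mu-\Phi(t)-C\varepsilon(f)\big)_+^2.
$$

*Proof.* We choose a test function orthogonal to the labels, compute its correlation with the training residual, bound that correlation, and convert the result into a test error bound.

**Step (i): Choose the test function.** Let

$$
\varphi=\frac{\sigma^2m-\mu^2\xi}{\mu\sigma Y}. \tag{3}
$$

It is bounded by a constant. The noise $\xi$ is orthogonal to every function of $x$. Hence

$$
\|\varphi\|=1,\qquad\langle y,\varphi\rangle=0,\qquad\langle g,\varphi\rangle=\frac{\sigma}{\mu Y}\langle g,m\rangle\quad\text{for every }g=g(x). \tag{4}
$$

By Hoeffding's inequality, with probability at least $1-\delta/2$, the quantities $\|\varphi\|_n$, $\|y\|_n$ and $\langle y,\varphi\rangle_n$ are within $C\sqrt{\log(2/\delta)/n}$ of $1$, $Y$ and $0$.

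**Step (ii): Compute the correlation.** By (2) and (4), $\langle R_\alpha,\varphi\rangle=q\sigma\langle f_\alpha,m\rangle/(\mu Y)$. The sum $s$ has dropped out. Apply Lemma 4.4(ii) to a constant multiple of $\varphi$, with $\delta/2$ in place of $\delta$. For all $\alpha$,

$$
\frac{|\langle f_\alpha,m\rangle|}{\mu}\le\frac Y{q\sigma}\,\big|\langle f_\alpha-y,\varphi\rangle_n\big|+C\varepsilon(f_\alpha). \tag{5}
$$

**Step (iii): Bound the correlation.** For general $\alpha$, the Cauchy–Schwarz inequality gives

$$
|\langle f_\alpha-y,\varphi\rangle_n|\le\sqrt{er_n(f_\alpha)}+C\varepsilon(f_\alpha). \tag{6}
$$

For the least squares output, put $r=f-y$. Here $t\in[0,1]$, and the normal equations give $\langle r,f\rangle_n=0$. Therefore

$$
\langle r,y\rangle_n=-er_n(f)=-t\|y\|_n^2. \tag{7}
$$

It follows that $\|r+ty\|_n^2=t(1-t)\|y\|_n^2$, and so

$$
|\langle r,\varphi\rangle_n|\le\|r+ty\|_n\|\varphi\|_n+|\langle y,\varphi\rangle_n|\le Y\sqrt{t(1-t)}+C\varepsilon(f). \tag{8}
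$$

**Step (iv): Pass to the test error.** Projecting $g-m$ onto $m$ shows that every $g=g(x)$ satisfies

$$
er(g)-\sigma^2\ge\big(\mu-\langle g,m\rangle/\mu\big)^2.
$$

Part (a) now follows from (5) and (6), and part (b) from (5) and (8). □

Since $\Phi(1/2)\ge\mu/q>\mu$, there is a unique $t_*\in(0,1/2)$ with $\Phi(t_*)=\mu$. It equals

$$
t_*=\frac12\Big(1-\sqrt{1-4q^2\mu^2\sigma^2/Y^4}\Big).
$$

The next theorem shows that part (b) cannot be improved anywhere on $[0,t_*]$.

**Theorem 4.6.** *Fix any distribution with $|y|\le1$, $\mu,\sigma>0$ and atomless inputs. For every $t_0\in[0,t_*]$, there is a base learner satisfying Assumption 3.1 such that, whenever $k\to\infty$ and $k=o(n)$,*

$$
t\to t_0,\qquad er(f)-\sigma^2\to(\mu-\Phi(t_0))^2\qquad\text{in probability}.
$$

*Proof.* For $b\in[0,1]$, let the learner return $y_j$ at each in-bag input $x_j$ and $b\,m(x)$ elsewhere. Then $f_\alpha=sbm$ almost everywhere, and $R_\alpha=sg-y$ with $g=py+qbm$. Let $s_b=\langle g,y\rangle/\|g\|^2>0$ be the minimizer of $\|sg-y\|^2$, and write the minimum as $t_bY^2$.

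**Step (i): Identify the limit.** Lemma 4.2, applied with all weights equal to $s_b/k$, gives $er_n(f)\le t_bY^2+o_P(1)$.

For the reverse inequality, let $\psi_1=m/\mu$ and $\psi_2=\xi/\sigma$. Their empirical Gram matrix tends to the identity, and their span contains $R_\alpha$. Since $er_n(f)\le1$ and $k=o(n)$, Lemma 4.4(ii) gives

$$
er_n(f)\ge\sum_{a=1}^2\langle f-y,\psi_a\rangle_n^2-o_P(1)=\|sg-y\|^2-o_P(1),
$$

where $s$ is the sum of the output weights. Hence $t\to t_b$, $s\to s_b$ and $\|f-s_bbm\|\to0$ in probability.

**Step (ii): Place the limit on the curve.** The function $R=s_bg-y$ satisfies $\|R\|^2=-\langle R,y\rangle=t_bY^2$. It lies in the plane with orthonormal basis $y/Y$ and $\varphi$, where $\varphi$ is given by (3). Thus $\langle R,\varphi\rangle^2=Y^2t_b(1-t_b)$. By (4), also $\langle R,\varphi\rangle=q\sigma s_bb\mu/Y\ge0$. Therefore $s_bb\mu=\Phi(t_b)$, and the excess error tends to $(\mu-\Phi(t_b))^2$.

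**Step (iii): Vary $b$.** The number $t_b$ is continuous in $b$ and vanishes at $b=0$. At $b=1$ we have $s_b=(\mu^2+p\sigma^2)/(\mu^2+p^2\sigma^2)>1$. So $\Phi(t_b)>\mu$ there, which forces $t_b>t_*$. The intermediate value theorem completes the proof. □

#### 4.2.1. Implications of Theorem 4.5

Suppose $k\le c_0n$ and $er_n(f_\alpha)\to0$ in probability. Then $\varepsilon(f_\alpha)\to0$ for each fixed $\delta$, and part (a) gives $er(f_\alpha)\ge er(0)-o_P(1)$. This covers ridge penalties, box constraints and any other way of choosing $\alpha$. It is compatible with the generalization bound of Cao & Lan, but it shows that no complexity term can make such a bound nontrivial when the training error vanishes.

Now let $k\to\infty$ with $k=o(n)$, and let the inputs be atomless. The two theorems identify $t_*Y^2$ as the smallest limiting training error of a consistent instance of Framework 1. For example, $\theta=0.8$ and $\mu^2=\sigma^2=1/2$ give $t_*\approx0.053$. A limiting training error of $0.01$ then forces a limiting excess test error above $0.15$.

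When ordinary bagging succeeds, there is an exact linear relation. The signal retained by RHSS is proportional to its training error.

**Corollary 4.7.** *Suppose Assumption 3.1 holds, $k\to\infty$, $k=o(n)$, and $\|\bar f-m\|\to0$ in probability. Then*

$$
\langle f,m\rangle=\frac{\mu^2+p\sigma^2}{q^2\sigma^2}\,er_n(f)+o_P(1).
$$

*Proof.* Lemmas 4.2 and 4.4(ii) give $er_n(\bar f)\to q^2\sigma^2$ and $\langle\bar f-y,\xi\rangle_n\to-q\sigma^2$ in probability. Hence

$$
\|\bar f-m-p\xi\|_n^2=\|\bar f-y+q\xi\|_n^2=o_P(1).
$$

The residual $r=f-y$ satisfies $\langle r,\bar f\rangle_n=0$ and $\|r\|_n\le1$, so $\langle r,m+p\xi\rangle_n=o_P(1)$. Subtracting this from (7) gives $q\langle r,\xi\rangle_n=-er_n(f)+o_P(1)$. By Lemma 4.4(ii), these two relations become

$$
q\langle f,m\rangle=(1-ps)(\mu^2+p\sigma^2)+o_P(1),\qquad q(1-ps)\sigma^2=er_n(f)+o_P(1).
$$

Eliminating $1-ps$ proves the claim. □

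#### 4.2.2. Extension to Weights That Sum to One

Formula (2) explains the failure. The function $R_\alpha$ vanishes when $s=1/p$ and $f_\alpha=0$ almost everywhere. Such a combination reproduces the labels from the memorized bags and cancels everything that the hypotheses have learned.

Requiring $s=1$ excludes this option, because then $\|R_\alpha\|^2=q^2er(f_\alpha)$. Let $\hat f$ minimize the training error subject to $s=1$ and $|\alpha|_1\le L$, where $L\ge1$. Apply Lemma 4.2 to both sides of $er_n(\hat f)\le er_n(\bar f)$, and use $0\le er(h_i)\le4$. For every $k$, with probability at least $1-\delta$,

$$
er(\hat f)\le er(\bar f)+\frac{4p}{qk}+CL^2\sqrt{\frac{\log(2k/\delta)}n}. \tag{9}
$$

Thus, for fixed $L$, $k\to\infty$ and $\log k=o(n)$, the constrained method is consistent whenever bagging is.

## 5. Applications to RHSS-Tree

The learner in Theorem 4.6 knows the regression function. We now consider fully grown trees that split on randomly chosen features, as described by Cao & Lan. These are the totally randomized trees of Geurts et al. (2006).

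### 5.1. A Constant Regression Function

**Theorem 5.1.** *Fix $d$ and any atomless input distribution on $\mathbb R^d$. Let $y=\mu+\xi\in[-1,1]$, where $\xi$ is centered and independent of $x$, and $\mu,\sigma>0$. Suppose each tree uses axis-parallel splits chosen without the labels. Suppose each leaf contains exactly one distinct in-bag input and predicts its label. If $k\to\infty$ and $k=o(n/\log n)$, then*

$$
\liminf_{n\to\infty}\ \mathbb E\,er(f)-\sigma^2\ \ge\ \Big(\frac{qp^2\sigma^2\mu}{\mu^2+p\sigma^2}\Big)^2>0.
$$

*Proof.* We show that the mean prediction is close to $s\mu$, and then that $s$ is too large.

**Step (i): The mean prediction.** We use the $\varepsilon$-net theorem (Haussler & Welzl, 1987). For a class of VC dimension $V$, with probability at least $1-\delta$, $N\ge2$ i.i.d. points meet every member of mass at least $C(V\log N+\log(1/\delta))/N$.

Boxes have VC dimension $2d$, and $|B_i|\ge pn/2$ with probability at least $1-e^{-cn}$. Apply the theorem to each half of the bag. A leaf contains only one in-bag input, so it misses one half. The largest leaf mass therefore has expectation $O_d(\log n/n)$.

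The difference $\langle h_i,1\rangle-\mu$ is the sum of the in-bag noises weighted by leaf masses. Its second moment is $\sigma^2$ times the expected sum of squared leaf masses, which is $O_d(\log n/n)$. Lemma 4.4(i) gives $|\alpha|=O_P(1)$ for the output weights. By Cauchy–Schwarz,

$$
\langle f,1\rangle=s\mu+O_P\big(\sqrt{k\log n/n}\big)=s\mu+o_P(1).
$$

**Step (ii): The sum of the weights.** By (7), Lemma 4.4(ii) with $\varphi=y$, and Step (i),

$$
er_n(f)=Y^2-s(\mu^2+p\sigma^2)+o_P(1).
$$

Lemma 4.2 gives $er_n(f)\le er_n(\bar f)=q^2er(\bar f)+o_P(1)$. Hence

$$
s-1\ge U-o_P(1),\qquad U:=\frac{q\sigma^2-q^2er(\bar f)}{\mu^2+p\sigma^2}.
$$

**Step (iii): The error of the average.** Let $J_i$ be the index whose label tree $i$ predicts at a fresh input. Then $\mathbb E\langle h_1-\mu,h_2-\mu\rangle=\sigma^2\Pr\{J_1=J_2\}$. Since $J_1$ is independent of $B_2$,

$$
\Pr\{J_1=J_2\}\le\Pr\{J_1\in B_2\}=p+o(1).
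$$

Thus $\mathbb E\,er(\bar f)\le(1+p)\sigma^2+o(1)$, and $\mathbb EU\ge qp^2\sigma^2/(\mu^2+p\sigma^2)-o(1)$.

Finally, $\|f-\mu\|\ge\mu(U-o_P(1))_+$ and $U$ is bounded. Jensen's inequality gives $\mathbb E\|f-\mu\|^2\ge\mu^2(\mathbb EU)_+^2-o(1)$. □

### 5.2. Collapse to the Zero Function

Fix an integer $K\ge20$ and $\mu\in(0,1)$, and let $\ell\ge\log_2n$ be an integer. The input consists of $\ell$ copies of a uniform sign $v$, together with $K\ell$ further independent uniform signs. The label is $v$, flipped independently with probability $(1-\mu)/2$. Thus $m=\mu v$, $\sigma^2=1-\mu^2$ and $er(0)=1$.

Each node splits on a uniformly chosen feature among those that are not constant on its bootstrap points. When no such feature remains, the node predicts its average label. Stopping earlier at nodes with constant labels gives the same function. In this subsection and Appendix D, the constants $c,C$ may also depend on $K$.

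**Theorem 5.2.** *In this model, suppose $k/n^{3/K}\to\infty$ and $k\le c_0n$. Then:*

*(a) $er(\bar f)\to\sigma^2$ in probability, and $\mathbb E\,er(h_1)\le2\sigma^2+o(1)$.*

*(b) The RHSS output satisfies $er_n(f)\to0$ in probability and $er(f)\ge1-o_P(1)$.*

*(c) If also $k=o(n^{1-3/K}/\log n)$, then $\|f\|\to0$ in probability.*

To prepare the proof, generate the trees as follows. A node proposes a uniformly random feature not yet proposed on its path. It discards the proposal and tries again if that feature is constant on the node. Discarded and used features remain constant in all descendants, so this gives the same distribution of trees.

A tree has *type 1* if the first proposal at its root is a copy of $v$, and *type 0* otherwise. Types are independent of $S$, and type 1 has probability $1/(K+1)$. Let $F_\tau(x)=\mathbb E[h_1(x)\mid S,\text{ type }\tau]$. The next lemma is proved in Appendix D.

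**Lemma 5.3.** *There are deterministic $a_0,a_1\in[0,1]$, both tending to $1$, such that for large $n$,*

$$
a_1-a_0\ge c\,n^{-3/(2K)},\qquad \mathbb EF_\tau(x)=a_\tau m(x),\qquad \mathbb E\|F_\tau-a_\tau m\|^2\le Cn^{-1/2}.
$$

*Proof of Theorem 5.2.* We first secure Assumption 3.1, then study the two types, and then build a combination that cancels the signal.

**Step (i): Repeated inputs.** Two training inputs coincide with probability at most $n^22^{-K\ell}=o(1)$. Append an independent continuous identifier to every input. Let the splits ignore it, and override each tree at its in-bag inputs with their labels. The modified learner satisfies Assumption 3.1. Population quantities are unchanged, and so are all training predictions when the original inputs are distinct. We may therefore apply Section 4.

**Step (ii): Averages within a type.** Let $k_\tau$ be the number of trees of type $\tau$, and $\bar f_\tau$ their average. With probability tending to one, $k_0,k_1\ge k/(2K+2)$. Given $S$ and the types, the trees are independent and bounded. Lemma 5.3 therefore gives

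$$
\|\bar f_\tau-a_\tau m\|^2=O_P(k^{-1}+n^{-1/2}). \tag{10}
$$

Since $\bar f$ is a convex combination of $\bar f_0$ and $\bar f_1$, it converges to $m$. Also $\mathbb E\,er(h_1)\le2-2\min(a_0,a_1)\mu^2\to2\sigma^2$. This proves (a).

**Step (iii): Cancel the signal.** Give each tree of type $\tau$ the weight $\lambda_\tau/k_\tau$, where

$$
\lambda_0=\frac{a_1}{p(a_1-a_0)},\qquad\lambda_1=-\frac{a_0}{p(a_1-a_0)}.
$$

The trees that split on the signal first receive negative weight. We have

$$
\lambda_0+\lambda_1=1/p,\qquad\lambda_0a_0+\lambda_1a_1=0,\qquad\lambda_\tau^2\le Cn^{3/K}.
$$

By (2), these weights have $R_\alpha=q\sum_\tau\lambda_\tau(\bar f_\tau-a_\tau m)$. Lemma 4.2 and (10) now give

$$
er_n(f)\le er_n(f_\alpha)=O_P\Big(n^{3/K}\big(k^{-1}+\sqrt{\log n/n}\big)\Big)=o_P(1). \tag{11}
$$

Theorem 4.5 proves (b).

**Step (iv): Convergence to zero.** Now let $\alpha$ be the output weights. Lemma 4.4(i) gives $|\alpha|_1^2\le Ck\,er_n(f)$ with probability tending to one. By Lemma 4.2 and (11),

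$$
\|R_\alpha\|^2\le er_n(f)+O_P\Big((1+k\,er_n(f))\sqrt{\log n/n}\Big)=o_P(1)+O_P\Big(\frac{kn^{3/K}\log n}{n}\Big).
$$

This tends to zero under the condition in (c). Since $\langle R_\alpha,\xi\rangle=-(1-ps)\sigma^2$, we get $1-ps\to0$. Then (2) gives $\|f\|\to0$. □

By (9) and part (a), the constrained method of Section 4.2.2 is consistent in this example.

## 6. Conclusion

For bounded bootstrapped interpolators on noisy data, the training error of RHSS can be reduced only so far before its test error must rise. We determined this trade-off exactly on $[0,t_*]$ for atomless inputs when $k\to\infty$ and $k=o(n)$. We also showed that vanishing training error removes all correlation with the signal for $k\le c_0n$, and that totally randomized trees can reach this extreme.

The constant $c_0$ is not optimized, and the case $k>c_0n$ remains open. The tree results are asymptotic and concern splits that ignore the labels. They do not conflict with the good performance that Cao & Lan report on three data sets.

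## References

Austin, T. Measure concentration and the weak Pinsker property. *Publications mathématiques de l'IHÉS*, 128, 2018.

Breiman, L. Stacked regressions. *Machine Learning*, 24, 1996.

Cao, Y. and Lan, C. A model-agnostic randomized learning framework based on random hypothesis subspace sampling. In *ICML*, PMLR 162, 2022.

Chen, X., Klusowski, J. M., and Tan, Y. S. Error reduction from stacked regressions. arXiv:2309.09880, 2023.

Chen, X., Yu, D., and Zhang, X. Optimal weighted random forests. arXiv:2305.10042, 2023.

Du, J.-H., Patil, P., and Kuchibhotla, A. K. Subsample ridge ensembles: Equivalences and generalized cross-validation. In *ICML*, 2023.

Du, J.-H., Patil, P., Roeder, K., and Kuchibhotla, A. K. Extrapolated cross-validation for randomized ensembles. arXiv:2302.13511, 2023.

Fernandez V, M., Livshyts, G. V., and Mui, S. On the smallest singular value of log-concave random matrices. arXiv:2508.17745, 2025.

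Geurts, P., Ernst, D., and Wehenkel, L. Extremely randomized trees. *Machine Learning*, 63, 2006.

Ghosh, N. and Belkin, M. A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621, 2022.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

*Inconsistency of deep random forests.* arXiv:2612.06569.

Koltchinskii, V. and Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580, 2013.

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

*Refit or average? Joint and separate ridge fits on the same randomly grown trees.* arXiv:2612.48316.

Tang, C., Garreau, D., and von Luxburg, U. When do random forests fail? In *NeurIPS*, 2018.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

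Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. In *NeurIPS*, 2013.

Wu, M. and Sun, Q. Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354, 2023.

## A. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* By interpolation, each difference has the form

$$
\frac1n\sum_{j\in O}\big(g(z_j)-\mathbb E_zg\big)+\Big(\frac{|O|}n-q'\Big)\mathbb E_zg,\qquad |g|\le4.
$$

In the first two cases, $O$ is the complement of $B_i$ and $q'=q$. In the third, $O$ is the complement of $B_i\cup B_l$ and $q'=q^2$.

Condition on the draws, the seeds and the instances with indices outside $O$. Then $g$ is fixed and the instances indexed by $O$ are i.i.d., so Hoeffding's inequality controls the first term.

The count $|O|$ has mean $q'n+O(1)$. It depends on at most $2\lceil\theta n\rceil$ independent draws and changes by at most one when one draw changes. McDiarmid's bounded differences inequality controls the second term. □

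*Proof of Lemma 4.2.* Expand $\|(s-1)y+\sum_i\alpha_ie_i\|_n^2$. Apply Hoeffding's inequality to $\|y\|_n^2$ and Lemma 4.1 to all other inner products. By a union bound, every deviation is at most $C\sqrt{\log(2k/\delta)/n}$. The absolute values of the coefficients sum to $(|s-1|+|\alpha|_1)^2\le4(1+|\alpha|_1)^2$. The resulting population expression is

$$
\Big\|(s-1)y+q\sum_i\alpha_ie_i\Big\|^2+(q-q^2)\sum_i\alpha_i^2\|e_i\|^2,
$$

as claimed. □

## B. Proof of Lemma 4.3

In this appendix, the norm of a matrix is its operator norm. Put $A=4/\kappa$ and $\eta=e^{-\kappa n/2}$.

**Step (i): Extract a sub-Gaussian component.** Let $\lambda$ be any probability measure on the ball of radius $\sqrt n$, and let $\Lambda(u)=\log\int e^{u\cdot x}\,d\lambda(x)$. Since $\Lambda(u)\le\sqrt n|u|$, the function $\Lambda(u)-A|u|^2/2$ has a maximizer $u_*$. Define

$$
d\nu=e^{u_*\cdot x-\Lambda(u_*)}\,d\lambda.
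$$

The mean of $\nu$ is $w=\nabla\Lambda(u_*)=Au_*$, so $|u_*|\le\sqrt n/A$. By maximality, every $u$ satisfies

$$
\log\int e^{u\cdot(x-w)}\,d\nu=\Lambda(u_*+u)-\Lambda(u_*)-Au_*\cdot u\le A|u|^2/2. \tag{12}
$$

Moreover, $d\nu/d\lambda\le e^{2n/A}=1/\eta$. Hence $\lambda=\eta\nu+(1-\eta)\lambda'$ for a probability measure $\lambda'$ on the same ball.

**Step (ii): Decompose each column.** Iterating Step (i) writes the law of $X_i$ as $\sum_{l\ge1}\eta(1-\eta)^{l-1}\nu_l$, where every $\nu_l$ satisfies (12) about its own mean. Generate the columns independently, each by first drawing a component index. Let $w_i$ be the mean of the component drawn for $X_i$, and put $Z_i=X_i-w_i$.

The index exceeds $N=\lceil n/\eta\rceil$ with probability at most $e^{-n}$. Applying the small-ball condition at the first $N$ means gives

$$
\Pr\{|Z_i|\le\rho\sqrt n\}\le e^{-n}+Ne^{-\kappa n}\le e^{-n}+2ne^{-\kappa n/2}. \tag{13}
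$$

**Step (iii): Bound projections.** Condition on the component indices. The $Z_i$ remain independent. For $I\subseteq[k]$, let $Z_I$ be the matrix with columns $Z_i$, $i\in I$, and let $Z=Z_{[k]}$. By (12), fixed unit vectors $u,a$ satisfy $\Pr\{u^TZ_Ia>r\}\le e^{-r^2/(2A)}$.

Let $P_V$ be the projection onto a fixed subspace $V$ of dimension $D$. The unit spheres of $V$ and $\mathbb R^I$ have $1/4$-nets of sizes at most $9^D$ and $9^k$. The norm $\|P_VZ_I\|$ is at most twice the maximum of $u^TZ_Ia$ over these nets. Therefore

$$
\Pr\{\|P_VZ_I\|^2>8A(3D+3k+\tau)\}\le e^{-\tau}\qquad(\tau>0). \tag{14}
$$

Let $1\le k\le\gamma n$, with $\gamma\le1$ to be chosen. Put $V_0=\operatorname{span}(w_0,w_1,\dots,w_k)$, and let $W_I$ be the column space of $Z_{I^c}$. Apply (14) to $\mathbb R^n$ with $\tau=n$, and to $V_0$ with $\tau=\gamma n$. For each $I$, also apply it to $W_I$ with $\tau=\gamma n$, conditionally on $Z_{I^c}$. Outside an event of probability $e^{-n}+(2^k+1)e^{-\gamma n}$,

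$$
\|Z\|^2\le56An,\qquad\|P_{V_0}Z\|^2\le80A\gamma n,\qquad\|P_{W_I}Z_I\|^2\le80A\gamma n\ \text{ for all }I.
$$

**Step (iv): Bound the Gram matrix.** On this event, $\|Z_{I^c}^TZ_I\|\le\|Z\|\,\|P_{W_I}Z_I\|\le67A\sqrt\gamma\,n$ for all $I$. The off-diagonal part of $Z^TZ$ is four times the average over all $I$ of these blocks, padded with zeros. Its norm is thus at most $268A\sqrt\gamma\,n$.

If also $|Z_i|>\rho\sqrt n$ for all $i$, projecting onto $V_0^\perp$ gives

$$
\Big|\sum_i\alpha_iX_i-w_0\Big|^2\ge|Z\alpha|^2-|P_{V_0}Z\alpha|^2\ge\big(\rho^2-268A\sqrt\gamma-80A\gamma\big)\,n|\alpha|^2.
$$

Choose $\gamma$ so that the bracket is at least $\rho^2/4$. By (13) and $2^k\le e^{\gamma n\log2}$, the total failure probability is at most $Ce^{-cn}$. □

## C. Proof of Lemma 4.4

*Part (i).* Let $\tilde h_i=(h_i(x_j))_{j\le n}$ and $\tilde y=(y_j)_{j\le n}$. Given $S$, the vectors $\tilde h_i\in[-1,1]^n$ are i.i.d. We verify the small-ball condition with

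$$
\beta=\sigma\sqrt{q/2},\qquad\rho=\beta\sqrt p/4.
$$

Since $\|e_1\|^2\ge\sigma^2$, Lemma 4.1 gives $\Pr\{\|e_1\|_n<\beta\}\le Ce^{-2c'n}$ for some $c'>0$. By Markov's inequality, outside a set of samples of probability $Ce^{-c'n}$,

$$
\Pr\{|\tilde h_1-\tilde y|<\beta\sqrt n\mid S\}\le e^{-c'n}. \tag{15}
$$

Fix a sample satisfying (15), and fix $w\in\mathbb R^n$. We may assume $w\in[-1,1]^n$, because projecting $w$ onto the cube does not increase its distance to $\tilde h_1$.

If $|w-\tilde y|\le\beta\sqrt n/2$, then $|\tilde h_1-w|\le\rho\sqrt n$ implies the event in (15). Otherwise, interpolation gives

$$
|\tilde h_1-w|^2\ge\sum_{j\in B_1}(y_j-w_j)^2.
$$

Each index lies in $B_1$ with probability at least $p$, so the sum has mean at least $p\beta^2n/4=4\rho^2n$. It changes by at most $4$ when one draw changes. By McDiarmid's inequality, it is at most $\rho^2n$ with probability at most $e^{-cn}$.

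The small-ball condition thus holds with $\rho,\kappa$ depending only on $\theta,\sigma$. Apply Lemma 4.3 conditionally on $S$, with $w_0=\tilde y$. This gives $er_n(f_\alpha)\ge\rho^2|\alpha|^2/4$ for all $\alpha$.

*Part (ii).* Put $\Delta_0=\langle y,\varphi\rangle_n-\langle y,\varphi\rangle$ and $\Delta_i=\langle e_i,\varphi\rangle_n-q\langle e_i,\varphi\rangle$. Let $\bar\Delta^2=k^{-1}\sum_{i=1}^k\Delta_i^2$. The difference to be bounded is

$$
\Big|(s-1)\Delta_0+\sum_i\alpha_i\Delta_i\Big|\le(1+\sqrt k|\alpha|)(|\Delta_0|+\bar\Delta).
$$

By Lemma 4.1, $\mathbb Ee^{cn\Delta_i^2}\le C$ for a small enough $c$. Convexity gives $\mathbb Ee^{cn\bar\Delta^2}\le C$, without any independence among the $\Delta_i$. Markov's inequality for $\bar\Delta$ and Hoeffding's inequality for $\Delta_0$ yield

$$
|\Delta_0|+\bar\Delta\le C\sqrt{\log(2/\delta)/n}
$$

with probability at least $1-\delta$. Part (i) completes the proof. □

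## D. Proof of Lemma 5.3

Fix a query $x$, and call the $K\ell$ independent signs *noise features*. The proposals along the path of $x$ form a uniform ordering $\pi$ of all features, independent of the data and the draws. The leaf of $x$ is found by scanning the features in this order. At each feature, keep the remaining in-bag points that agree with $x$. If none agrees, keep them all.

Let $G$ be the number of noise features before the first copy of $v$ in $\pi$. Type 1 means $G=0$. The variable $G$ is independent of the relative order of the noise features. For $g\le\ell$,

$$
\Big(\frac{K-1}K\Big)^g\le\Pr\{G\ge g\}=\prod_{i=0}^{g-1}\frac{K\ell-i}{(K+1)\ell-i}\le\Big(\frac K{K+1}\Big)^g. \tag{16}
$$

We also use that the bag $B$ has $|B|\ge pn/2$ with probability at least $1-e^{-cn}$.

**Step (i): The means.** Let $N_g\ge1$ be the number of distinct indices that remain after scanning only the first $g$ noise features. It is nonincreasing in $g$, and independent of $G$ and of the signal bits. The leaf has the wrong signal bit exactly when all $N_G$ remaining points do. The label flips are independent of the inputs. Hence $\mathbb EF_\tau(x)=a_\tau m(x)$, where

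$$
1-a_\tau=2\,\mathbb E[2^{-N_G}\mid\text{type }\tau].
$$

By symmetry, this does not depend on $x$. Since $N_0=|B|$, we have $1-a_1\le Ce^{-cn}$.

Let $g_1=\lceil\log_2n\rceil\le\ell$. Given $|B|=M\in[pn/2,n]$, the probability that exactly one in-bag point agrees with $x$ on the first $g_1$ noise features is

$$
M2^{-g_1}(1-2^{-g_1})^{M-1}\ge p/(4e).
$$

In that case $N_g=1$ for all $g\ge g_1$. By (16),

$$
1-a_0\ge c\,n^{-\log_2(K/(K-1))}\ge c\,n^{-3/(2K)}.
$$

The last step holds because $K\log_2(K/(K-1))$ decreases in $K$ and is below $3/2$ at $K=20$. This proves the bound on $a_1-a_0$.

**Step (ii): Localization.** Let $g_0=\lceil0.8\log_2n\rceil$. Let $Q$ be the set of inputs agreeing with $x$ on the first $g_0$ noise features, so $\Pr(Q)=2^{-g_0}$. Let $E$ be the event that some in-bag point lies in $Q$ and has the signal bit of $x$. For every $\pi$,

$$
\Pr\{E^c\mid\pi\}\le Ce^{-cn^{0.2}}. \tag{17}
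$$

On $E$, that point agrees with $x$ on every feature scanned up to the $g_0$th noise feature. The points remaining at that time are therefore exactly the in-bag points that agree with $x$ on all those features. They all lie in $Q$. If also $G<g_0$, the leaf has the correct signal bit. By (16) and (17), $a_0\to1$.

**Step (iii): The variance.** Put $W=h_1(x)\mathbf 1_E$, and fix $\pi$ and the draws. By Step (ii), $W$ does not change when one $z_j$ moves between two values whose inputs are outside $Q$. Its Doob martingale differences along $z_1,\dots,z_n$ therefore satisfy

$$
|D_j|\le2\big(\mathbf 1\{x_j\in Q\}+\Pr(Q)\big).
$$

Take two independent choices of ordering and draws, both of type $\tau$, giving $(W,Q)$ and $(W',Q')$. Let $J$ be the number of noise features common to the definitions of $Q$ and $Q'$. Then $\Pr(Q\cap Q')=2^J4^{-g_0}$. Conditionally on both choices,

$$
\operatorname{Cov}_S(W,W')=\sum_j\mathbb ED_jD_j'\le4n\big(\Pr(Q\cap Q')+3\cdot4^{-g_0}\big)\le16n\,2^J4^{-g_0}.
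$$

The two feature sets are independent uniform $g_0$-subsets of the $K\ell$ noise features. The number of their common subsets is $2^J$. A given subset of size $i$ of the first lies in the second with probability at most $(g_0/K\ell)^i$. Hence

$$
\mathbb E\,2^J\le\Big(1+\frac{g_0}{K\ell}\Big)^{g_0}\le(21/20)^{g_0}\le Cn^{0.06}.
$$

Averaging over the two choices gives

$$
\operatorname{Var}\big(\mathbb E[W\mid S,\text{ type }\tau]\big)=\mathbb E\operatorname{Cov}_S(W,W')\le Cn^{1-1.6+0.06}\le Cn^{-1/2}.
$$

By (17), $F_\tau(x)$ differs from $\mathbb E[W\mid S,\text{ type }\tau]$ by a variable with second moment at most $Ce^{-cn^{0.2}}$. Thus $\operatorname{Var}F_\tau(x)\le Cn^{-1/2}$ uniformly in $x$. Integrating over $x$ completes the proof. □
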